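# The Price of the Log Barrier for Hypergradient Methods in Bilevel Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust adversarial training method of Sow, Lin, Wang and Liang replaces the $\ell_\infty$ constraint on the attack by a log barrier of weight $c$ and then follows implicit gradients. Its convergence theorem does not show how the rate depends on $c$. We determine the best possible exponent of $1/c$ for strongly convex attack losses and for dimension-free methods that obtain derivatives in the model parameters through exact hypergradients. Gradient descent finds an $\epsilon$-stationary point in $O(c^{-1/2}\epsilon^{-2})$ iterations. Our main result is that no such method achieves $O(c^{-\gamma}\epsilon^{-k})$ for any $\gamma<1/2$ and any $k$, however the hidden constant depends on the regularity of the losses. The lower bound allows randomization, parallel queries, derivatives of the hyper-objective of every order, and complete knowledge of the inner problem at each query. It needs only box constraints. Without the barrier, the same construction shows that these methods cannot improve the exponent $1$ of the inverse radius in Goldstein stationarity.

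## 1 Introduction

Bilevel adversarial training (AT) lets the attacker and the learner use different losses (Zhang et al., 2022). Sow et al. (2023) combine this formulation with worst-case instance weights. The optimal attack lies in a box, so it need not be differentiable in the model parameters. They restore differentiability with a log barrier of weight $c$, derive the resulting hypergradient, and use it in their compositional implicit differentiation (CID) algorithm.

The barrier must be weak if the smoothed attack is to resemble the real one. For inputs of dimension $p$, the standard bound on the attack's suboptimality is $2pc$. The convergence theorem for CID does not describe this regime. It assumes that the inner objective, including the barrier, has bounded and Lipschitz second derivatives, whereas the barrier's derivatives are unbounded. This leads to our first question.

*How many hypergradient evaluations does a weak barrier cost, if regularity is assumed only of the losses?*

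Smoothness alone does not answer it. The smoothed objective has a Lipschitz constant independent of $c$, and all of its large curvature comes from the known faces of a box. Lower bounds for general smooth functions therefore do not apply. One might hope for a logarithmic dependence on $c$, as in interior-point methods, perhaps in exchange for a worse dependence on the accuracy.

*Can a larger power of $1/\epsilon$ buy a smaller power of $1/c$?*

For hypergradient methods and strongly convex attack losses, we show that the exponent of $1/c$ is $1/2$ and that no such trade exists.

### 1.1 Our Contributions

**(A lower bound for all randomized hypergradient methods)** For every integer $n\ge4$, we construct high-dimensional problems with condition number $O(n^4)$ that require

$$2^{-n}\min\big\{\epsilon^{-n/5},\;c^{-n/(2n+20)}\big\}$$

rounds of queries, for all sufficiently small $\epsilon$ and $c$. As $n$ grows, the exponent of $1/c$ tends to $1/2$ and the exponent of $1/\epsilon$ tends to infinity.

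**(A matching exponent)** A short self-concordance calculation shows that the doubly robust objective is $O(c^{-1/2})$-smooth, with no dependence on the dimensions. Gradient descent therefore attains the exponent $1/2$.

**(Hardness without the barrier)** The lower bound also holds at $c=0$, for Goldstein stationarity with radius $\eta$. In the same oracle model, it excludes every rate $\mathrm{poly}(1/\epsilon)\,\eta^{-\gamma}$ with $\gamma<1$.

### 1.2 Related Work

**Barrier methods for bilevel optimization.** The closest work is Jiang et al. (2024). They obtain the rate $\tilde O(\epsilon^{-2}c^{-4.5})$, and $\tilde O(\epsilon^{-2}c^{-1.5})$ for strongly convex inner problems when certain bounds are known. They allow coupled constraints and solve the inner problem approximately, so their upper bounds are not directly comparable with ours. Hong and Grigas (2026) give a first-order method in the barrier metric. Pfrommer et al. (2024) study the smoothness of barrier solution maps in control. We know of no published query lower bound that determines the exponent of the barrier weight.

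**Lower bounds for bilevel optimization.** Ji (2025) and Chen et al. (2025) study how first-order complexity depends on the condition number. In the noiseless setting, their bounds scale as $\epsilon^{-2}$ for fixed regularity constants. For hypergradient methods, we show that a box on the inner variable can force any prescribed power of $1/\epsilon$.

**Nonsmooth nonconvex optimization.** Davis et al. (2022) find $(\eta,\epsilon)$-Goldstein stationary points of Lipschitz functions with $\tilde O(\eta^{-1}\epsilon^{-3})$ randomized queries. Kornowski et al. (2024) obtain the same dependence on $\eta$ for linearly constrained bilevel problems. The limits of general Lipschitz optimization are studied by Kornowski and Shamir (2022), Jordan et al. (2023) and Kornowski (2026). Their function classes are not restricted to hyper-objectives of regular, box-constrained inner problems.

**Techniques.** Zero-chains, random rotations and the treatment of distant queries follow Woodworth and Srebro (2016) and Carmon et al. (2020). Reading a quadratic program as a network of diodes and resistors goes back to Dennis (1959). Amos and Kolter (2017) represent piecewise linear functions by quadratic programs, and Xie and Seung (2003) approximate feedforward computation using weak feedback. We cancel the barrier's tails by Richardson extrapolation.

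## 2 Preliminary on Barrier-Smoothed AT

**The objective.** We translate and rescale the attack set to $\mathcal C=[0,1]^p$, and write $\mathrm{bar}(\delta)=-\sum_k\log(\delta_k(1-\delta_k))$. Given training losses $\ell_i$ and attack losses $\ell_i'$, the problem of Sow et al. is

$$
\min_{\theta\in\mathbb R^d}\ \mathcal L_c(\theta)=r\log\Big(\frac1M\sum_{i=1}^M e^{F_i(\theta)/r}\Big),\tag{1}
$$

where

$$F_i(\theta)=\ell_i(\theta,\delta_i^c(\theta)),\qquad \delta_i^c(\theta)=\arg\min_{\delta\in\mathcal C}\ \ell_i'(\theta,\delta)+c\,\mathrm{bar}(\delta).$$

For $c=0$ the barrier is omitted, which gives their original constrained problem.

**Assumptions.** We impose the usual bilevel conditions on the losses, on $\mathbb R^d\times\mathcal C$. Norms are Euclidean or spectral unless marked otherwise.

**Assumption 1.** Each $\ell_i$ is $L$-Lipschitz and $L$-smooth.

**Assumption 2.** Each $\ell_i'$ is twice differentiable, $L$-smooth, and $\mu$-strongly convex in $\delta$. Its derivatives $\nabla_{\theta\delta}\ell_i'$ and $\nabla^2_\delta\ell_i'$ are $L$-Lipschitz.

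**Assumption 3.** $\mathcal L_c(0)-\inf\mathcal L_c\le\Delta$.

We call this class $\mathcal P(L,\mu,\Delta)$ and put $\kappa=L/\mu$.

**Stationarity.** A point is *$\epsilon$-stationary* if $\|\nabla\mathcal L_c(\theta)\|\le\epsilon$. It is *$(\eta,\epsilon)$-stationary*, in the sense of Goldstein, if some convex combination of Clarke subgradients at points within distance $\eta$ has norm at most $\epsilon$. The first condition implies the second.

**Hypergradient methods.** A query at $\theta$ returns, for every $i$:

1. the entire inner objective $\delta\mapsto\ell_i'(\theta,\delta)$;
2. the germ of $F_i$ at $\theta$, which determines its value, its hypergradient and every higher derivative that exists.

A *hypergradient method* is any randomized algorithm that learns about the attack losses only through this oracle. It may know the training losses in full. In each *round* it makes up to $P$ queries, where $P$ is arbitrary but independent of $d$. CID with exact inner solutions is a hypergradient method, for every batch size and stepsize rule. So are momentum, variance-reduced and higher-order methods applied to the $F_i$.

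## 3 The Optimal Dependence on the Barrier Weight

### 3.1 A Dimension-Free Upper Bound

**Proposition 1.** *Under Assumptions 1–3 and for $c>0$, the function $\mathcal L_c$ is $2L\kappa$-Lipschitz and $L_c$-smooth, where*

$$L_c=8L\kappa^3+\frac{4L^2\kappa^2}{r}+\frac{2(L\kappa)^{3/2}}{\sqrt c}.$$

*Gradient descent with stepsize $1/L_c$ finds an $\epsilon$-stationary point with $\lceil2L_c\Delta/\epsilon^2\rceil$ queries.*

The proof is in Appendix A.

### 3.2 A Lower Bound for Hypergradient Methods

**Theorem 1.** *For every integer $n\ge4$ there is $B_0$ with the following property. Let $B\ge B_0$ be a power of two, let $0\le c\le B^{-2n-20}$, and let $M,P\ge1$ and $r>0$. Then there are dimensions $p=O_n(B^n)$ and $d=O(PB^{6n+18})$ such that every hypergradient method with at most $B^n$ rounds fails on some problem in*

$$\mathcal P\big(7,\ 1/(72n^4),\ 1\big).$$

*Specifically, with probability at least $9/10$ its output is not $(B^{-n-9},B^{-5})$-stationary.*

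The proof is in Appendix B. On these problems $pc\to0$ as $B\to\infty$, so the hardness occurs where the smoothed attack is nearly optimal.

**Corollary 1.** *Consider hypergradient methods that succeed with probability at least $1/2$ in all dimensions. Let $k\ge0$, and let $C$ be any function of $(L,\mu,\Delta,r,M)$.*

*(a) On the class of Theorem 1, for all sufficiently small $\epsilon,c>0$, finding an $\epsilon$-stationary point takes at least $2^{-n}\min\{\epsilon^{-n/5},c^{-n/(2n+20)}\}$ rounds.*

*(b) If $\gamma<1/2$, no method finds an $\epsilon$-stationary point within $C\epsilon^{-k}c^{-\gamma}$ rounds on every class $\mathcal P(L,\mu,\Delta)$.*

*(c) If $c=0$ and $\gamma<1$, no method finds an $(\eta,\epsilon)$-stationary point within $C\epsilon^{-k}\eta^{-\gamma}$ rounds on every such class.*

*Proof.* For (a), take $B$ to be the largest power of two not exceeding $\min\{\epsilon^{-1/5},c^{-1/(2n+20)}\}$.

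For (b), choose $n$ with $5k+\gamma(2n+20)<n$. Set $\epsilon=B^{-5}$ and $c=B^{-2n-20}$. For large $B$, the claimed number of rounds is below $B^n$.

For (c), choose $n$ with $5k+\gamma(n+9)<n$, and argue in the same way with $\eta=B^{-n-9}$. ∎

### 3.3 An Attack That Performs Binary Search

The natural construction assigns a few attack coordinates to each link of a chain of length $T$. Each link must produce a gradient of size $\epsilon$, so $\|\nabla_\delta\ell\|$ has order $\epsilon\sqrt T$. Assumption 1 then limits the chain to $O(\epsilon^{-2})$ links, however small $c$ is.

In our construction, the training loss reads only $n+1$ attack coordinates. The attack contains nonnegative flows on $n$ binary trees, and the faces of the box act as switches on these flows. The switches carry out a binary search for an unfinished link. The implicit gradient travels from a root to that link with little loss, so a single root serves all the links in its tree.

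The chain uses $n$ length scales. Coarse coordinates operate the switches for fine ones, which keeps switching from cancelling the gradient of a link.

## 4 Scope of the Results

**Consequences for CID.** Better sampling or tracking can improve the dependence of CID on $\epsilon$ and on the batch size. With exact inner solutions, no such change yields a dimension-free guarantee that is polynomial in $1/\epsilon$ and has a barrier exponent below $1/2$. The obstruction is present for one training example and at every temperature $r$.

**The oracle.** Theorem 1 does not cover algorithms that differentiate $\ell_i'$ in $\theta$ in other ways. Examples are applying $\nabla_{\theta\delta}\ell_i'$ to arbitrary vectors and evaluating $\nabla_\theta\ell_i'$ at perturbed attacks.

**The instances.** The hard attack loss differs from $-\ell$, as the bilevel formulation permits, and it couples the attack coordinates. The exponent $1/2$ is approached as the condition number grows, with $\epsilon$ a small power of $c$. We do not determine the exact rate for a fixed condition number or a fixed $\epsilon$.

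## 5 Conclusions

For strongly convex attack losses, the log barrier costs hypergradient methods a factor $c^{-1/2}$. No dimension-free guarantee that is polynomial in $1/\epsilon$ has a smaller exponent. The difficulty comes from the box constraint and persists when the barrier is removed. A better worst-case exponent requires stronger assumptions or more information about the attack loss than hypergradients provide.

# Supplementary Material

- Appendix A proves Proposition 1.
- Appendix B constructs the hard problems and proves Theorem 1.

## A Proof of Proposition 1

Drop the index $i$. At $(\theta,\delta^c(\theta))$, put

$$C=c\nabla^2\mathrm{bar},\qquad H=\nabla_\delta^2\ell'+C,\qquad J=\partial_\theta\nabla_\delta\ell',\qquad v=H^{-1}\nabla_\delta\ell.$$

The implicit function theorem gives $\partial_\theta\delta^c=-H^{-1}J$ and $\nabla F=\nabla_\theta\ell-J^\top v$. Whenever $z=H^{-1}g$ with $\|g\|\le L$,

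$$\|z\|\le\kappa,\qquad \|C^{1/2}z\|^2\le g^\top H^{-1}g\le L\kappa.\tag{2}$$

In particular, $\|\nabla F\|\le2L\kappa$.

Let $e,e'$ be unit vectors, and move $\theta$ with velocity $e$. Put $a=-H^{-1}Je$ and $a'=H^{-1}Je'$. The pair $(\theta,\delta^c)$ moves with speed at most $2\kappa$. All quantities are locally Lipschitz along this line, and almost everywhere

$$\frac{d}{dt}\langle\nabla F,e'\rangle=\Big\langle\frac{d}{dt}\nabla_\theta\ell,e'\Big\rangle-\langle\dot Je',v\rangle-\Big\langle a',\frac{d}{dt}\nabla_\delta\ell\Big\rangle+\langle a',\dot Hv\rangle.$$

Apart from the term containing $\dot C$, this is at most $2\kappa L(1+\kappa)^2\le8L\kappa^3$ in absolute value.

The scalar barrier satisfies $|\mathrm{bar}'''|\le2(\mathrm{bar}'')^{3/2}$, the self-concordance inequality of Nesterov and Nemirovskii (1994). Hence $|\dot C_{kk}|\le2c^{-1/2}C_{kk}^{3/2}|a_k|$. By (2),

$$|\langle a',\dot Cv\rangle|\le2c^{-1/2}\|C^{1/2}a\|\,\|C^{1/2}a'\|\,\|C^{1/2}v\|\le2c^{-1/2}(L\kappa)^{3/2}.$$

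Differentiating the softmax weights in $\nabla\mathcal L_c$ adds $1/r$ times the weighted covariance of the $\nabla F_i$. This covariance has norm at most $4L^2\kappa^2$, which gives $L_c$. Finally, each gradient step lowers $\mathcal L_c$ by at least $\|\nabla\mathcal L_c\|^2/(2L_c)$. ∎

## B Lower-Bound Analysis

**Challenge and Novelty.** Besides the routing described in Section 3.3, two difficulties need attention. First, the barrier has long tails, and even a tiny dependence on a hidden direction is visible to an exact oracle. Lemmas 1 and 5 allow us to remove this dependence completely. Second, an inner Hessian is symmetric, so every flow acts back on the variables that control it. We keep this feedback inside intervals on which the relevant functions are affine.

**Parameters.** Throughout, $O(\cdot)$ hides constants that depend only on $n$, and $B$ is sufficiently large in terms of $n$. Assume $c>0$ until the last step of Appendix B.2. Set

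$$\lambda=\sqrt c,\qquad W=\frac1{\lambda B^{n+9}}\ge B,\qquad Z=B^{1/n},\qquad \nu=\frac1{6n^2},\qquad \beta=B^{-3}.$$

For $m=1,\dots,n$, set

$$R_m=WB^4(BZ^4)^{n-m},\qquad S_m=R_m/B^3,\qquad h_m=Z^2R_m/B^2.$$

These choices give

$$R_{m-1}/R_m=BZ^4\le B^2,\qquad S_m\ge WB,\qquad \lambda h_1\le\lambda R_1\le B^{-2}.\tag{3}$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\sigma(t)=(t+\sqrt{t^2+4})/2$, the positive solution $y$ of $y-t=1/y$.

### B.1 Supporting Lemmas

We first build clipping functions that are exactly affine on three intervals and are approximated very accurately by barrier coordinates.

**Lemma 1.** *Let $K=2n+16$. For every $R\ge WB$ there are smooth functions $\rho_R,\hat\rho_R$ with the following properties.*

*(a) $\rho_R(t)=t$ for $|t|\le R$, and $\rho_R(t)=\pm3R/2$ for $\pm t\ge2R$.*

*(b) $-0.01\le\rho_R'\le1.01$. Moreover, $\rho_R$ is within $O(1)$ of a nondecreasing function with values in $[-3R/2,3R/2]$.*

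*(c) The first three derivatives of both functions are $O(1)$, and $|\rho_R-\hat\rho_R|=O(W^{1-2K})$.*

*(d) There is a representation with $O(1)$ terms,*

$$\hat\rho_R(t)=\sum_i\frac{s_i}{2}\sqrt{s_i^2(t-t_i)^2+4},\qquad |s_i|\le1,\quad |t_i|=O(R),\tag{4}$$

*in which $s_i$ and $t_i/R$ depend only on $n$.*

*Proof.* Put $q=100\cdot2^K$ and $\alpha=q/K$, and define

$$\omega(t)=\sum_{i=1}^K(-1)^{i-1}\binom Ki\sqrt{t^2+4\alpha i}.$$

Then $\omega(t)-|t|=O(1)$ and $|\omega'|\le2^K-1$. For large $|t|$, expand the square roots in powers of $t^{-2}$. Since $\sum_{i=0}^K(-1)^i\binom Ki i^m=0$ for $0\le m<K$, the function $\omega(t)-|t|$ and its first three derivatives are $O(W^{1-2K})$ on $|t|\ge W$.

Define

$$\tilde\omega(t)=\omega(t)+(1-\chi(t/W))(|t|-\omega(t)).$$

This function is smooth, equals $|t|$ for $|t|\ge2W$, and satisfies $|\tilde\omega'|\le2^K$. With $b_j=R(1+(j-\frac12)/q)$, let

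$$\rho_R(t)=\frac1{2q}\sum_{j=1}^q\big[\tilde\omega(t+b_j)-\tilde\omega(t-b_j)\big].$$

Define $\hat\rho_R$ by the same formula with $\omega$. Then (c) holds.

Replacing $\tilde\omega$ by $|\cdot|$ gives the average of the clippings of $t$ to $[-b_j,b_j]$. This average satisfies (a) and has slopes in $[0,1]$. The points $\pm b_j$ are more than $4W$ from each other and from $\pm R,\pm2R$. So at any $t$ the replacement changes at most one term, and it changes none on the intervals in (a). The change is $O(1)$ in value and at most $(2^K+1)/(2q)\le0.01$ in slope. This proves (a) and (b).

For (d), take $\binom{K-1}{i-1}$ copies of $s=(-1)^{i-1}(\alpha i)^{-1/2}$ for each $i\le K$. The corresponding terms $\frac s2\sqrt{s^2t^2+4}$ sum to $\omega(t)/(2\alpha K)=\omega(t)/(2q)$. Shifts and sign changes give (4). ∎

We also use the *gate* $\Gamma_R(t)=\rho_R(t+4R)-\rho_R(t-4R)$. By Lemma 1,

$$-O(1)\le\Gamma_R\le3R+O(1),\qquad \Gamma_R(t)=\begin{cases}3R,&|t|\le2R,\\0,&|t|\ge6R.\end{cases}\tag{5}$$

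Its counterpart $\hat\Gamma_R$, formed from $\hat\rho_R$, satisfies the analogues of (c) and (d).

Next consider a complete binary tree of depth at most $n\log_2B$. For a vector $f$ indexed by its nodes, put

$$\pi_I(f)=f_I-\sum_{J\text{ child of }I}f_J.$$

Define the symmetric matrix $H$ by $f^\top Hf=\nu^2\|f\|^2+\|\pi(f)\|^2$. The map $\pi$ has norm at most $1+\sqrt2$, so the eigenvalues of $H$ lie in $[\nu^2,6]$. We write $I^-$ for the parent of $I$.

**Lemma 2.** *Let $h\ge B^2$, and let $\varphi_I\ge0$ be tolls on the nodes. Suppose $f>0$ satisfies*

$$\nu^2f_I+\pi_I(f)-\pi_{I^-}(f)+\varphi_I=1/f_I\tag{6}$$

*at every node, where $\pi_{I^-}(f)$ means $h$ at the root.*

*(a) Every $f_I$ is $O(h)$.*

*(b) Suppose the tolls are at most $48h/Z^2$ on the path from the root to a leaf $I_*$, and at least $3h$ at all siblings of nodes on this path. Then $z=(H+\mathrm{diag}(f^{-2}))^{-1}e_{\rm root}$ satisfies $z_{I_*}\ge1/(2Z)$.*

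*Proof.* (a) By (6), $\pi_I\ge\pi_{I^-}$ implies $f_I\le1/\nu$. If the maximum of $\pi$ exceeded $h$, a maximizing node would therefore have $\pi_I\le f_I\le1/\nu<h$, a contradiction.

If the minimum of $\pi$ is negative, it is attained at an internal node. Both children of that node have flow at most $1/\nu$, so the minimum is at least $-2/\nu$. Thus $-2/\nu\le\pi\le h$. Now (6) gives $\nu^2f_I\le h+2/\nu+1/f_I$, which proves (a).

(b) Number the path $0,\dots,k$ from the root. We use the following recursion twice. Suppose nonnegative numbers satisfy $a_i\le b_i$ and

$$a_{i-1}\le a_i+2\nu^2b_i+e\quad(0\le i\le k),\qquad b_{i-1}\le b_i+2a_{i-1}+e\quad(1\le i\le k).$$

For $y_i=a_i+\nu b_i+e/\nu$, substitution gives

$$y_{i-1}\le(1+2\nu)a_i+\nu(1+2\nu+4\nu^2)b_i+(1+3\nu)e+e/\nu\le(1+3\nu)y_i.$$

Also $a_{-1}\le y_0$ and $(1+3\nu)^{n\log_2B}\le Z$. Therefore

$$a_{-1}\le Z(2b_i+e/\nu)\qquad(0\le i\le k).\tag{7}$$

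At a sibling $J$ of a path node, (6) gives $1/f_J\ge2h-2/\nu\ge1$. Hence the recursion holds with

$$a_i=\max\{\pi_i(f),0\},\qquad a_{-1}=h,\qquad b_i=f_i,\qquad e=48h/Z^2\ge1.$$

By (7), $f_i\ge h/(4Z)\ge1/\nu$ along the path.

The equations for $z$ are $(\nu^2+f_I^{-2})z_I+\pi_I(z)=\pi_{I^-}(z)$, where the right side means $1$ at the root. Elimination from the leaves gives

$$z_I=Y_I\,\pi_{I^-}(z),\qquad \pi_I(z)=\frac{z_I}{1+\sum_JY_J},\qquad \frac1{Y_I}=\nu^2+f_I^{-2}+\frac1{1+\sum_JY_J},$$

where $J$ ranges over the children of $I$. All these quantities are positive. We have $f_i^{-2}\le\nu^2$ on the path, and $Y_J\le f_J^2\le1$ at its siblings. So the recursion holds with $a_i=\pi_i(z)$, $a_{-1}=1$, $b_i=z_i$ and $e=0$. Now (7) proves (b). ∎

**The chain.** Introduce one coordinate for each pair $(m,\tau)$, with *level* $m\in\{1,\dots,n\}$ and *position* $\tau\in B^{-m}\mathbb Z\cap(0,1]$. Order the pairs by increasing position, and by decreasing level within a position. Call the coordinates $x_1,\dots,x_T$. Then $B^n<T\le2B^n$.

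Write $m(j)$ for the level of $x_j$. Add a constant $x_0=7R_n$ with level $n$ and position $0$. Note that $m(j-1)\le m(j)+1$. The last coordinate at a position is its *top coordinate*. Call $x_j$ *small* if $|x_j|\le R_{m(j)}$, and *large* if $|x_j|\ge7R_{m(j)}$.

For $m=m(j)$, define

$$\mathrm{link}_j=\rho_{8R_m}(x_j)-\tfrac12\rho_{S_m}(x_j+x_{j-1}/B)-\tfrac12\rho_{S_m}(x_j-x_{j-1}/B).$$

**The trees.** For $m=1,\dots,n$, the nodes of tree $m$ are the dyadic subintervals of $(0,1]$ of length at least $B^{-(m-1)}$. Each interval is open on the left, and its children are its halves. A leaf contains the positions of exactly $B$ coordinates of level $m$.

An internal node *tests* the top coordinate at its midpoint, which has level at most $m-1$. A leaf is *selected by $x$* if, on the path to it, the tested coordinate is small at every left turn and large at every right turn.

The toll at node $I$ of tree $m$ is the sum of the following terms:

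- the constant $30h_m/Z^2$;
- if the parent of $I$ tests $x_j$ and $R=R_{m(j)}$, the term $3h_m-\frac{h_m}R\Gamma_R(x_j)$ for a left child, or $\frac{h_m}R\Gamma_R(x_j)$ for a right child;
- if $I$ is a leaf, the term $\beta\sum_j\mathrm{link}_j$, summed over the coordinates of level $m$ with position in $I$.

Call each occurrence of a clip in a link, or of a gate, a *feature*. The vector of tolls has the form $g+D\rho(Ax+a)$, where $\rho$ applies the function of feature $k$ to coordinate $k$. The vector $a$ accounts for $x_0$.

There are $O(B^n)$ features. Each involves at most two coordinates, and each coordinate occurs in $O(1)$ features, so $\|A\|=O(1)$. Each column of $D$ has one nonzero entry. Its magnitude is at most $\beta$, and by (3) it is at most $\beta/Z^2$ for a gate. Each row has at most $3B+1$ nonzero entries, so $\|D\|\le2B^{-5/2}$.

From now on, $H$ is block diagonal over the $n$ trees. Let $w$ be the indicator vector of their roots. Let $\mathbf h$ equal $h_m$ at the root of tree $m$ and zero elsewhere. Define $f(x)>0$ and $\Phi(x)$ by

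$$Hf-\mathbf h+g+D\rho(Ax+a-D^\top f)=1/f,\qquad \Phi(x)=-\langle w,f(x)\rangle.\tag{8}$$

The term $D^\top f$ is the feedback. With $\Lambda=\mathrm{diag}(\rho')$, the matrix $N=H-D\Lambda D^\top$ has eigenvalues in $[\nu^2/2,7]$. Thus (8) is the optimality condition of a strongly convex function plus $-\sum_I\log f_I$. Its solution exists, is unique, and is smooth in $x$.

We record what Lemma 2 says about this system. Whatever the arguments of the features, each link is at most $18R_m$ in absolute value. The links therefore contribute at most $18h_m/Z^2$ in absolute value to a toll. By (5), the gate term is at least $-h_m/Z^2$. So the tolls in (8) are nonnegative, and Lemma 2(a) gives

$$f_I=O(h_m),\qquad |(D^\top f)_k|=O(\beta h_m)\le S_m/4\tag{9}$$

for every node $I$ and feature $k$ of tree $m$.

**Lemma 3.** *If $|x_i|<W$ for all $i\ge j$, then $\Phi(x)=\Phi(x_1,\dots,x_j,0,\dots,0)$.*

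*Proof.* Hold $f=f(x)$ fixed in (8), and set $x_i=0$ for $i>j$. By (5) and (9), each gate of such a coordinate has the value $3R$ both before and after this change.

For $i>j$, the three arguments of $\mathrm{link}_i$, including feedback, are at most $2W+S_{m(i)}/4\le S_{m(i)}$ in absolute value. The three clips therefore act as the identity, and their dependence on $x$ cancels:

$$x_i-\tfrac12(x_i+x_{i-1}/B)-\tfrac12(x_i-x_{i-1}/B)=0.$$

No other feature changes. Hence $f$ still solves (8), and uniqueness finishes the proof. ∎

**Lemma 4.** *If $x_T$ is small, there is an index $j$ with $|x_j|<7R_1$ such that*

$$\partial_j\Phi(x')\ge\frac{\beta}{5Z}\qquad\text{whenever }\|x'-x\|_\infty\le W.$$

*The index depends only on which coordinates of $x$ are small and which are large.*

*Proof.* We first find $j$ such that:

1. $x_j$ is not large;
2. $x_j$ is not small, or $x_{j-1}$ is large;
3. the leaf of tree $m(j)$ containing the position of $x_j$ is selected by $x$.

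Start with the interval $(0,1]$. While its length exceeds $B^{-n}$, inspect the top coordinate at its midpoint. Move to the left half if that coordinate is small, move to the right half if it is large, and otherwise stop. The top coordinate at the left endpoint is always large, and the one at the right endpoint is always small.

Suppose the search stops at a coordinate $x_j$ of level $m$. Since $x_j$ is the top coordinate at the midpoint, the current interval has length at most $B^{-(m-1)}$. The search has thus reached the required leaf of tree $m$, and conditions 1–3 hold.

Otherwise the search ends at an interval $(\tau-B^{-n},\tau]$. In every tree, the leaf containing $\tau$ is selected. The coordinates at position $\tau$ follow a large coordinate and end with a small one. The first of them that is not large satisfies conditions 1–3.

Let $m=m(j)$, and let $I_*$ be the leaf in condition 3. Consider (8) at $x'$. For a feature $k$ of tree $m$, the argument differs from $(Ax+a)_k$ by at most $2W+S_m/4\le S_m/2$.

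By (5), the gate terms vanish on the path to $I_*$ and equal $3h_m$ at its siblings. The tolls therefore satisfy the hypotheses of Lemma 2(b). For $z=(H+\mathrm{diag}(f^{-2}))^{-1}w$, we obtain $z_{I_*}\ge1/(2Z)$. Also $\|z\|\le\sqrt n/\nu^2=O(1)$.

Differentiating (8) gives

$$\partial_j\Phi(x')=w^\top(N+\mathrm{diag}(f^{-2}))^{-1}D\Lambda Ae_j=z^\top D\Lambda Ae_j+O(\|D\|^3).$$

The leading term is a sum over the $O(1)$ features that contain $x_j$.

In $\mathrm{link}_j$, the first clip has slope $1$ by condition 1. Condition 2 and (3) give $|x_j|+|x_{j-1}|/B\ge7S_m$. So one of the other two clips has slope $0$, and the remaining one has slope at most $1.01$. This link contributes at least $0.49\beta z_{I_*}\ge0.24\beta/Z$.

The next link, if there is one, contributes $O(\beta/B)$. The gates contribute $O(\beta/Z^2)$. These terms and $\|D\|^3$ are all $o(\beta/Z)$, which proves the claim. ∎

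Let $\hat f$ and $\hat\Phi$ be defined by (8) with every feature replaced by its hatted counterpart. Put $E=\Phi-\hat\Phi$.

**Lemma 5.** *Uniformly in $x$, we have $\|\nabla\Phi\|=O(1)$ and*

$$\|f-\hat f\|=O(\lambda^3),\qquad |E|+\|\nabla E\|+\|\nabla^2E\|=O(\lambda).$$

*Proof.* By Lemma 1(c), $f$ solves the hatted equation with a residual of norm $O(B^{n/2}W^{1-2K})$. Since $W\ge B$ and $K=2n+16$, this is $O(W^{-3}B^{-3n-27})=O(\lambda^3)$. Strong convexity gives $\|f-\hat f\|=O(\lambda^3)$, and hence $|E|=O(\lambda^3)$.

To bound derivatives, substitute $f=\sigma(s)$ and $1/f=\sigma(s)-s$ in (8). The resulting equation is composed of affine maps whose linear parts have norm $O(1)$, and coordinatewise functions whose first three derivatives are $O(1)$. Its first three derivatives in $(x,s)$ therefore have operator norm $O(1)$.

Its Jacobian in $s$ is $N\Sigma+\mathrm{Id}-\Sigma$, where $\Sigma=\mathrm{diag}(\sigma'(s))$ has diagonal entries in $(0,1)$. Suppose this Jacobian maps $u$ to $u'$. Taking the inner product with $\Sigma u$ gives $\|\Sigma u\|\le2\|u'\|/\nu^2$. Then $u=u'+(\mathrm{Id}-N)\Sigma u$ has norm $O(\|u'\|)$, so the inverse Jacobian has norm $O(1)$.

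Implicit differentiation now bounds the first three derivatives of $\Phi$ by $O(1)$. The same argument applies to $\hat\Phi$. Along any unit direction, central differences with step $\lambda$ give

$$|E'|=O(\lambda^3/\lambda+\lambda^2),\qquad |E''|=O(\lambda^3/\lambda^2+\lambda).\qquad∎$$

### B.2 Realization as an Attack Problem

Let $U\in\mathbb R^{d\times T}$ have orthonormal columns $u_1,\dots,u_T$. Put

$$\bar R=B^{n+1},\qquad \eta_0=B^{-n-8},\qquad \Pi(\theta)=\chi(\|\theta\|/\bar R)\,\theta,\qquad \Psi(\theta)=\sqrt{\bar R^2+\|\theta\|^2}.$$

Then $\|\Pi\|\le2\bar R$. The first and second derivatives of $\Pi$ have norms $O(1)$ and $O(1/\bar R)$.

**Lemma 6.** *For every $0\le c\le B^{-2n-20}$ there is $G:\mathbb R^T\to\mathbb R$ such that, for every $U$,*

$$F_U(\theta)=\Psi(\theta)+G(U^\top\Pi(\theta))$$

*is the objective of a problem in $\mathcal P(7,\nu^2/2,1)$ with $M=1$ and $p=O(B^n)$. Moreover:*

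*(a) The training loss does not depend on $U$. The function $\ell'(\theta,\cdot)$ is determined by $U^\top\Pi(\theta)$.*

*(b) If $|v_i|<\eta_0$ for all $i\ge j$, then $G(v)=G(v_1,\dots,v_j,0,\dots,0)$.*

*(c) If $|\langle u_T,\Pi(\theta)\rangle|<\eta_0$, there is a unit vector along which $F_U$ increases at rate at least $2B^{-5}$ throughout the ball of radius $\eta_0$ about $\theta$.*

*Proof.* **Step 1: the losses.** Let $s_{ki},t_{ki}$ be the parameters in (4) for the hatted feature $k$. Introduce one variable $y_{ki}$ for each term, and define

$$\xi_{ki}=s_{ki}\big((Ax+a-D^\top f)_k-t_{ki}\big),$$

$$Q(x,f,y)=\tfrac12f^\top Hf+\langle g-\mathbf h,f\rangle+\sum_{k,i}\big(\tfrac12y_{ki}^2-y_{ki}\xi_{ki}+\tfrac14\xi_{ki}^2\big).$$

Write the attack as $\delta=(\lambda f,\lambda y,\zeta)\in[0,1]^p$, where $\zeta$ is a scalar. Put

$$X(\theta)=B^{-1}\tanh(U^\top\Pi(\theta)),\qquad x=X(\theta)/\lambda,$$

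with $\tanh$ applied coordinatewise. Fix smooth functions $\psi_1,\psi_2$ on $[0,1]$ such that $\psi_1(t)=\log(1-t)$ on $[0,\frac12]$ and $\psi_2(t)=\log(t(1-t))$ on $[\frac14,\frac34]$. Define

$$\ell'(\theta,\delta)=\lambda^2Q(x,f,y)+\tfrac12\big(\zeta-\tfrac12-\lambda E(x)\big)^2+c\sum_{k<p}\psi_1(\delta_k)+c\,\psi_2(\zeta),$$

$$\ell(\theta,\delta)=\Psi(\theta)+\frac{\zeta-\langle w,\lambda f\rangle}{\sqrt{n+1}}.$$

Part (a) and Assumption 1 are immediate.

**Step 2: regularity.** The function $\lambda^2Q$ is quadratic in $(X,\delta)$, and its Hessian has norm $O(1)$. On the domain, $\lambda\xi_{ki}=O(1)$ by (3). Each $X_j$ occurs in $O(1)$ terms, so each partial derivative in $X_j$ is $O(1)$.

The first two derivatives of $X(\theta)$ have norm $O(1/B)$. Thus the mixed derivative of $\lambda^2Q$ in $(\theta,\delta)$ has norm and Lipschitz constant $O(1/B)$. Its Hessian in $\theta$ has norm

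$$O\big(B^{-2}+B^{-1}+\sqrt T/(B\bar R)\big)=O(1/B).$$

The three terms come from the second derivatives of the quadratic, of $\tanh$, and of $\Pi$.

By Lemma 5, $\lambda E(X(\theta)/\lambda)$ and its first two derivatives are $O(1/B)$. Finally,

$$\nabla^2_\delta\ell'=\mathrm{diag}(H,\mathrm{Id},1)+O(\|D\|+c),$$

and this matrix is $O(c)$-Lipschitz. Assumption 2 follows with $L=7$ and $\mu=\nu^2/2$.

**Step 3: the optimal attack.** Consider the region where the first $p-1$ coordinates of $\delta$ lie in $(0,\frac12)$ and $\zeta\in(\frac14,\frac34)$. There,

$$\ell'+c\,\mathrm{bar}=\lambda^2\Big(Q-\sum_I\log f_I-\sum_{k,i}\log y_{ki}\Big)+\tfrac12\big(\zeta-\tfrac12-\lambda E(x)\big)^2+\text{const}.$$

Stationarity in $y$ gives $y_{ki}=\sigma(\xi_{ki})$. By (4), $\sum_is_{ki}(y_{ki}-\xi_{ki}/2)$ is then the value of the hatted feature $k$. Stationarity in $f$ is therefore exactly the hatted version of (8).

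Take $f=\hat f(x)$, $y=\sigma(\xi)$ and $\zeta=\frac12+\lambda E(x)$. By (3), (9) and Lemma 5, the entries of $\lambda f$ and $\lambda y$ are $O(1/B)$. This point lies in the region and is stationary, so by convexity it is $\delta^c(\theta)$. Since $\hat\Phi+E=\Phi$, the objective is $F_U$ with

$$G(v)=\frac{\frac12+\lambda\,\Phi\big(\tanh(v)/(\lambda B)\big)}{\sqrt{n+1}}.$$

By (9), the oscillation of $G$ is $O(\lambda h_1)\le1$. Since $\Psi$ is minimized at zero, Assumption 3 holds with $\Delta=1$.

**Step 4: properties (b) and (c).** We have $\eta_0/(\lambda B)=W$, so (b) follows from Lemma 3.

For (c), first let $\|\theta\|>\bar R/2$. Throughout the ball, the derivative of $\Psi$ along $\theta/\|\theta\|$ is at least $0.4$. The other term of $F_U$ has gradient $O(1/B)$ by Lemma 5. This proves (c) in this case.

Now let $\|\theta\|\le\bar R/2$. Then $\Pi$ is the identity on the ball, $x_T$ is small, and each coordinate of $x$ stays within $W$ of its value at $\theta$. Take $j$ from Lemma 4. By (3), $|\tanh\langle u_j,\theta\rangle|\le7/B$, so $|\langle u_j,\theta'\rangle|\le\frac12$ for every $\theta'$ in the ball. Since $\tanh'\ge\frac12$ on $[-\frac12,\frac12]$,

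$$\langle\nabla F_U(\theta'),u_j\rangle\ge\frac{\beta}{10ZB\sqrt{n+1}}-\frac1{\bar R}\ge2B^{-5}.$$

**Step 5: the case $c=0$.** Fix $B$ and let $c\downarrow0$. The vectors $g,\mathbf h,a$ and the numbers $t_{ki}$ are proportional to $W$. The quantities $\lambda W$, $A$, $D$ and $s_{ki}$ are fixed. So $\lambda^2Q$, as a function of $(X,\delta)$, does not depend on $c$. The attack losses converge uniformly to

$$\ell_0'=\lambda^2Q+\tfrac12(\zeta-\tfrac12)^2,$$

which satisfies (a) and Assumption 2.

A barrier minimizer with $2p$ constraints is $2pc$-suboptimal for the constrained convex problem (Boyd and Vandenberghe, 2004, §11.2). By strong convexity, $\delta^c$ therefore converges uniformly to the constrained minimizer of $\ell_0'$. Hence $G$ converges uniformly. The direction chosen in Step 4 does not depend on $c$, so (b), (c) and the gap bound pass to the limit. ∎

### B.3 Proof of Theorem 1

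Use $M$ identical copies of the problem in Lemma 6. Then $\mathcal L_c=F_U$ for every $r$, and $\nu^2/2=1/(72n^4)$. Set

$$d=2PT+40PT^2B^{4n+18},$$

and draw $U$ uniformly among matrices with orthonormal columns. Fix the algorithm's random seed. Treat its output as a query in round $B^n+1\le T$.

**A simulated run.** In round $t$, return the true inner objective at each query. In place of the germ of $F_U$, return the germ obtained by replacing $G(v)$ with $G(v_1,\dots,v_t,0,\dots,0)$. By Lemma 6(a), the answer at $\theta$ is determined by $u_1,\dots,u_t$ and $U^\top\theta$.

For this run, list the queries of round 1, then $u_1$, then the queries of round 2, then $u_2$, and so on. At any stage, let $V$ be the span of the listed vectors, so that $\dim V\le2PT$. Let the *history* consist of these vectors and their images under $U^\top$. Each query is determined by the preceding history.

Given the history, the law of $U$ is invariant under orthogonal maps that fix $V$ pointwise. This holds initially. It is preserved when we condition on the image of a chosen vector, or on a column of $U$, because the maps that also fix this vector leave the new observation unchanged. Consequently, every unit vector $v\perp V$ determined by the history satisfies

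$$\mathbb E\big[\|U^\top v\|^2\mid\text{history}\big]\le\frac T{d-2PT}.\tag{10}$$

**Unlisted columns stay hidden.** Define

$$\Xi=\sum_{u_i\text{ unlisted}}\|\mathrm{Proj}_Vu_i\|^2=\|\mathrm{Proj}_VU\|_F^2-\#\{\text{listed columns}\}.$$

Listing a column raises the squared Frobenius norm by at most $1$, so it does not increase $\Xi$. Listing a query either leaves $V$ unchanged or raises $\Xi$ by $\|U^\top v\|^2$, for a vector $v$ as in (10).

There are at most $PT$ queries, so the expected sum of these increases is at most $B^{-4n-18}/40$. By Markov's inequality, with probability at least $9/10$ we have $\Xi<B^{-4n-18}/4$ throughout the run. On this event, every query $\theta$ in round $t$ satisfies

$$|\langle u_i,\Pi(\theta)\rangle|<2\bar R\cdot\tfrac12B^{-2n-9}=\eta_0\qquad\text{for all }i\ge t.\tag{11}$$

**Conclusion.** The inequalities (11) are strict, so they also hold in a neighborhood of each query. By Lemma 6(b), every simulated answer equals the true answer. The simulated and true runs therefore coincide on this event.

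Apply (11) to the output with $i=T$. Lemma 6(c) gives a unit vector $u$ such that every Clarke subgradient within distance $B^{-n-9}<\eta_0$ of the output has inner product at least $2B^{-5}$ with $u$. The same holds for their convex combinations. Hence the output is not $(B^{-n-9},B^{-5})$-stationary.

This happens with probability at least $9/10$ over $U$, for every seed. By averaging, there is a fixed $U$ for which it happens with probability at least $9/10$ over the seed. ∎
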